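# Robust Multi-Period Inventory Management with an Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-period inventory control with backlogging, a lead time, order capacities and factor-based demand of ambiguous distribution, under costs that offer no motive to speculate. See and Sim bounded the expected cost of a truncated linear replenishment policy by the value of a conic program, but did not quantify the level of approximation. We show that, over a moment ambiguity set, the sum of the per-period worst-case expected costs can be minimized exactly over *all* non-anticipative policies by a semidefinite program of polynomial size. When unit purchase costs are nonincreasing, the resulting bound is never larger than theirs. When only the mean and covariance are specified and demand is not perfectly predictable, the new policy is within a factor $O(\kappa^{2/3}\Lambda^6)$ of the minimax optimum, with costs measured net of a policy-independent purchase term. Here $\kappa$ is the spread of the effective holding and backlog costs, and $\Lambda$ is logarithmic in the horizon $T$, the number of factors, $\kappa$ and a ratio of demand standard deviations. The exponent $2/3$ is sharp for our bound. In the same setting, every truncated linear policy can lose a factor $\Omega(T^{1/3})$, even when $\kappa=1$.

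## 1 Introduction

An inventory manager can often estimate the means and correlations of future demands long before she can estimate their distribution. She then needs a policy that uses only this information, can be computed over a long horizon, and costs little more than the best policy with the same information.

Scarf [16] solved the one-period problem with known mean and variance. See and Sim [17] treated many periods, with correlated demands, lead times and capacities. Their main result (Theorem 5 of [17]) bounds the expected cost of the *truncated linear replenishment policy* (TLRP) by the value $Z_{TLRP}$ of a conic program, and shows that this improves on the bound for linear policies. They left open how far $Z_{TLRP}$ is from the optimum.

Later work enlarged the class of decision rules. Examples are the bi-deflected rules of Goh and Sim [7], the liftings of Georghiou et al. [6] and Bertsimas et al. [3], and the iteratively tightened ambiguity sets of Ruan et al. [15]. Dual decision rules [6] estimate the gap of a given instance after it has been solved.

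Exact solutions are known under other models of uncertainty. These include box uncertainty (Bertsimas et al. [2]), martingale demand (Xin and Goldberg [19]), column-wise ambiguity with decomposable actions (Murthy and Padmanabhan [13]), and linear-quadratic control (Nylöf et al. [14]).

A priori ratios are also known in other models. The 2-approximation of Levi et al. [10] needs the conditional distributions of demand. Thomä et al. [18] obtain the ratio $O(\sqrt m)$ for multi-stage covering problems with $m$ uncertain parameters in an uncertainty set. We know of no earlier polylogarithmic ratio for multi-period inventory control with a general covariance matrix.

Our contributions are as follows. All of them assume that costs offer no motive to speculate (Assumption C).

(a) We minimize the period-by-period worst-case cost over a moment ambiguity set without restricting the form of the policy. The minimum $Z_{ERP}$ is the value of a semidefinite program (SDP) of polynomial size. It is attained by a history-dependent base-stock policy, which we call the *envelope replenishment policy* (ERP). Under the distributional assumptions of [17], and with nonincreasing unit purchase costs, $Z_{ERP}\le Z_{TLRP}$.

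(b) We quantify the level of approximation when only the mean and covariance are specified and some forecast error is nonzero. Net of a policy-independent term, $Z_{ERP}$ is at most $O(\kappa^{2/3}\Lambda^6)$ times the minimax expected *total* cost over all policies. The parameters $\kappa$ and $\Lambda$ are defined in Section 4. The lead time, capacities, mean demands and factor loadings are arbitrary.

(c) In the setting of (b), we show that no such guarantee holds for truncated linear policies, or for the lifted rules of [3]. We also show that the exponent $2/3$ cannot be lowered for a period-by-period bound.

Several of our tools are borrowed. We use moment duality (Isii [8]) and the dyadic argument of Rademacher and Menshov. Eliminating the policy is an instance of Fourier–Motzkin elimination, which Zhen et al. [20] applied to adjustable robust optimization. Comparing a worst case with a product distribution follows Agrawal et al. [1], and the link between Scarf's model and tails of index two appears in Das et al. [5]. Lemma 3 adapts the exponential weights of [11, 12].

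Section 2 describes the model and Section 3 constructs the policy. Section 4 gives the guarantee and the lower bounds, and Section 5 concludes. Proofs are in the appendices.

**Notations:** We write $y^+=\max(y,0)$ and $y^-=(-y)^+$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\langle a\rangle=aa'$. For a symmetric matrix $F$ we put $F(v)=v'Fv$. The letter $C$ and the symbols $O(\cdot)$ and $\Omega(\cdot)$ stand for absolute constants.

## 2 Stochastic Inventory Model

One product is stocked in periods $1,\dots,T$. Shortages are backlogged, and orders arrive after $L<T$ periods. Demand is driven by a random vector $\tilde z\in\mathcal W\subseteq\mathbb R^N$, whose coordinates are revealed in order. This is the model of [17], but we index each order by its period of *arrival*:

- $x_t$: the order arriving in period $t$, with unit cost $c_t\ge0$ and capacity $S_t\in[0,\infty]$. For $t\le L$ we set $S_t=0$ and $c_t=c_{L+1}$.
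- $\Pi_t$: the coordinate projection onto the factors known when $x_t$ is chosen. The ranges increase with $t$, and $\Pi_0=\Pi_1=0$.
- $X_t=x_1+\dots+x_t$ and $S(s,t)=\sum_{s<\tau\le t}S_\tau$.
- $D_t$: cumulative demand through period $t$, less the initial stock and the previously committed orders delivered by then. We set $X_0=D_0=0$.
- $h_t,b_t\ge0$: the unit holding and backlog costs.

A *policy* is a sequence of Borel functions $X_t$ on $\mathcal W$ such that $X_t(z)$ depends only on $\Pi_tz$ and $0\le X_t-X_{t-1}\le S_t$. Its total cost is

$$\mathcal C(X)=\sum_{t=1}^T\big(c_tx_t+h_t(X_t-D_t)^++b_t(X_t-D_t)^-\big).$$

We make the usual cost transformation. Put $c_{T+1}=0$ and

$$\hat h_t=h_t+c_t-c_{t+1},\qquad \hat b_t=b_t-c_t+c_{t+1},\qquad \rho_t(y)=\hat h_ty^++\hat b_ty^-.$$

Summation by parts gives

$$\mathcal C(X)=\sum_t(c_t-c_{t+1})D_t+\sum_t\rho_t(X_t-D_t).\tag{1}$$

**Assumption C:** $\hat h_t>0$ and $\hat b_t>0$ for all $t$.

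This is the strict form of the standard condition that rules out speculation on purchase costs. We assume it throughout. For a distribution $\mathrm P$, let $Z_{STOC}(\mathrm P)=\inf_X\mathrm E_{\mathrm P}\,\mathcal C(X)$.

## 3 Robust Inventory Model

### 3.1 Factor-based Demand Model

Demands are affine in the factors, so $D_t(z)=D_t(0)+A_t'z$, with $A_0=0$. We keep the assumption of [17].

**Assumption U:** The factors have mean zero and covariance $\Sigma\succ0$. The closed convex hull of their support is $\mathcal W$, which has a strictly feasible second order conic representation. A specified subset of the factors, possibly empty, is independent with given forward and backward deviations.

Let $\mathbb U$ be the family of such distributions, assumed nonempty. Since $\Sigma\succ0$, the origin is interior to $\mathcal W$. Under every zero-mean distribution, the first sum in (1) has expectation

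$$Z_0=\sum_t(c_t-c_{t+1})D_t(0).$$

Our benchmark is the minimax cost against a distribution that is fixed at the outset:

$$Z_{DRO}=\inf_X\sup_{\mathrm P\in\mathbb U}\mathrm E_{\mathrm P}\,\mathcal C(X).$$

We speak of the *mean–covariance case* when $\mathcal W=\mathbb R^N$ and the specified subset is empty.

Chen and Sim [4] construct a finite, conic-computable function $\pi$ of an affine function $\phi$ such that

$$\mathrm E_{\mathrm P}\big(\phi(\tilde z)^+\big)\le\pi(\phi)\qquad\forall\,\mathrm P\in\mathbb U.\tag{2}$$

This is Theorem 1 in [17]. We use no other property of $\pi$.

### 3.2 Truncated Linear Replenishment Policy

A truncated linear policy orders $x_t=\min\{\xi_t^+,S_t\}$ for $t>L$, where $\xi_t$ is affine in $\Pi_tz$. Put $y_t=\sum_{L<s\le t}\xi_s-D_t$. The bound of [17] is

$$Z_{TLRP}=\min_\xi\ \sum_{t>L}c_t\pi(\xi_t)+\sum_t\Big(h_t\,\eta\big(y_t;(-\xi_s)_{L<s\le t}\big)+b_t\,\eta\big(-y_t;(\xi_s-S_s)_{L<s\le t}\big)\Big),\tag{3}$$

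where entries with $S_s=\infty$ are omitted and

$$\eta(y;\phi_1,\dots,\phi_p)=\min_{\omega_i\text{ affine}}\ \pi\Big(y+\sum_i\omega_i\Big)+\sum_i\big(\pi(-\omega_i)+\pi(\phi_i-\omega_i)\big).$$

As in [17], we take these minima to be attained. Otherwise, read $Z_{TLRP}$ as the value of any fixed feasible solution.

### 3.3 Bound on the Cost of a Period

Fix a finite list $\mathcal L$ of affine functions. Let $\mathbb F$ be the set of distributions on $\mathcal W$ with

$$\mathrm E\tilde z=0,\qquad \mathrm E\tilde z\tilde z'\preceq\Sigma,\qquad \mathrm E\phi^+\le\pi(\phi)\quad\forall\phi\in\mathcal L.$$

By (2), $\mathbb U\subseteq\mathbb F$. If $\phi$ does not change sign on $\mathcal W$, its constraint is implied by the others, and we delete it from the list. Every remaining $\phi$ takes both signs with positive probability under each $\mathrm P\in\mathbb U$. Hence $\pi(\phi)>\phi(0)^+$.

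An *envelope* is a function

$$q(z)=q^0+g'z+Q(z)+\sum_{\phi\in\mathcal L}\lambda_\phi\,\phi(z)^+,\qquad Q\succeq0,\ \lambda\ge0,$$

identified with its coefficients. Its value is

$$\mathrm{val}(q)=q^0+\mathrm{tr}(Q\Sigma)+\sum_\phi\lambda_\phi\pi(\phi).$$

Clearly $\mathrm E_{\mathrm P}\,q\le\mathrm{val}(q)$ for all $\mathrm P\in\mathbb F$. The converse is classical moment duality.

**Proposition 1** *Let $f\ge0$ be Borel, with $\sup_{\mathrm P\in\mathbb F}\mathrm E_{\mathrm P}f=v<\infty$. Then some envelope $q$ satisfies $q\ge f$ on $\mathcal W$ and $\mathrm{val}(q)=v$.*

**Proof :** See Appendix A.

**Remark 1:** In the mean–covariance case, let $\mathrm P$ have mean zero and covariance $\Sigma_{\mathrm P}\preceq\Sigma$. Mix $\mathrm P$, with weight $1-\varepsilon$, with the centered normal distribution of covariance $(\Sigma-(1-\varepsilon)\Sigma_{\mathrm P})/\varepsilon$. The mixture lies in $\mathbb U$, so $\mathrm E_{\mathrm P}f\le\sup_{\mathbb U}\mathrm Ef$ for all $f\ge0$. Thus $\mathbb F$ consists of all such $\mathrm P$, whatever the list. Moreover, $\mathbb F$ and $\mathbb U$ give the same worst-case expectation to every nonnegative function.

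### 3.4 Envelope Replenishment Policy

We parameterize the cost of each period and leave the orders free. The inequality $\rho_t(X_t-D_t)\le q_t$ says that $X_t$ lies between

$$\underline X_t=D_t-q_t/\hat b_t\qquad\text{and}\qquad\overline X_t=D_t+q_t/\hat h_t.$$

Set $\underline X_0=\overline X_0=0$. Whether some policy stays within these limits is decided by pairs of scenarios. This leads to the following problem over envelopes $q_1,\dots,q_T$:

$$\begin{aligned}Z_{ERP}=\min\quad&Z_0+\sum_{t=1}^T\mathrm{val}(q_t)\\ \text{s.t.}\quad&\underline X_t(z)-\overline X_u(w)\le S(s,t)\qquad\forall z,w\in\mathcal W\text{ with }\Pi_sz=\Pi_sw,\\ &\qquad t,u\in\{0,\dots,T\},\quad 0\le s\le\min(t,u).\end{aligned}\tag{4}$$

Given an optimal solution, the envelope replenishment policy is

$$X_t^{ERP}=\max\{X_{t-1}^{ERP},\ell_t\},\qquad \ell_s(z)=\sup\big\{\underline X_t(w)-S(s,t):\ t\ge s,\ w\in\mathcal W,\ \Pi_sw=\Pi_sz\big\}.\tag{5}$$

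Each $\underline X_t$ is concave. The base-stock level $\ell_s$ is therefore found from at most $T$ convex programs.

**Theorem 1** *Under Assumptions C and U, Problem (4) has an optimal solution. It is equivalent to an SDP of polynomial size, with $O(T^3)$ matrix inequalities of order at most $2N+1$. Moreover,*

$$Z_{ERP}=\min_X\Big\{Z_0+\sum_{t=1}^T\sup_{\mathrm P\in\mathbb F}\mathrm E_{\mathrm P}\,\rho_t(X_t-D_t)\Big\},\tag{6}$$

*where the minimum is over all policies and is attained by (5). In particular, the expected cost of ERP is at most $Z_{ERP}$ under every $\mathrm P\in\mathbb U$.*

**Proof :** See Appendix B.

Thus no decision rule can improve on ERP under the criterion (6). The next result places the bound of [17] above it.

**Theorem 2** *Suppose in addition that $c_t$ is nonincreasing in $t$. Let $\mathcal L$ contain the $O(T^2)$ affine functions at which $\pi$ is evaluated in an optimal solution of (3). Then, for every $\mathrm P\in\mathbb U$,*

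$$Z_{STOC}(\mathrm P)\le\mathrm E_{\mathrm P}\,\mathcal C(X^{ERP})\le Z_{ERP}\le Z_{TLRP}.$$

**Proof :** See Appendix C.

**Remark 2:** Constant and discounted purchase costs are covered. For other cost sequences, one can solve both programs and keep the policy with the smaller bound. In the mean–covariance case the list is unnecessary, by Remark 1.

## 4 Level of Approximation

In (6), the adversary may choose a different distribution for each period. In $Z_{DRO}$, one distribution must serve for the whole horizon. We now bound the cost of this difference. Throughout this section we are in the mean–covariance case.

Let $\bar\sigma$ be the largest standard deviation of any $D_t$. Let $\underline\sigma$ be the largest standard deviation, over $t$, of the error of the best affine forecast of $D_t$ from $\Pi_t\tilde z$. It is at least the standard deviation of the first demand. When $\underline\sigma>0$, define

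$$\kappa=\frac{\max_t\max(\hat h_t,\hat b_t)}{\min_t\min(\hat h_t,\hat b_t)},\qquad \Lambda=1+\ln(8N)+2\ln\frac{\kappa T\bar\sigma}{\underline\sigma}.$$

### 4.1 Approximation Guarantee

**Theorem 3** *In the mean–covariance case, under Assumption C and with $\underline\sigma>0$, there is an explicit $\mathrm P^*\in\mathbb U$ such that*

$$Z_{DRO}-Z_0\ \le\ Z_{ERP}-Z_0\ \le\ C\kappa^{2/3}\Lambda^6\,\big(Z_{STOC}(\mathrm P^*)-Z_0\big)\ \le\ C\kappa^{2/3}\Lambda^6\,(Z_{DRO}-Z_0).$$

*If $\Sigma$ is diagonal, the factors are independent under $\mathrm P^*$.*

**Proof :** See Appendix D.

**Remark 3:** If $Z_0\ge0$, the same ratio holds for the gross costs. For diagonal $\Sigma$, it also holds against the minimax cost of a manager who knows that the factors are independent.

**Remark 4:** For the integrated moving average demand used in the experiments of [17], we have $N=T$ and $\bar\sigma/\underline\sigma\le T^{3/2}$. With only its mean and covariance specified and $\kappa$ fixed, the ratio is $O(\log^6T)$, for every lead time and all capacities.

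### 4.2 Comparison of Policies

The guarantee fails for TLRP in the simplest stationary model.

**Proposition 2** *Let $T=k^3$ with $k\ge4$ even. Take $L=0$, no initial stock, $S_t=\infty$, $c_t=0$ and $h_t=b_t=1$. Let the demand in period $t$ be $1+\tilde z_t$, with $\tilde z_t$ revealed in period $t$ and $\Sigma=I$. In the mean–covariance case, $Z_{ERP}=O(T\log^6T)$. Every policy whose orders $x_t$ are convex functions of $z$ has worst-case expected cost at least $T^{4/3}/144^2$.*

**Proof :** See Appendix E.

The lower bound concerns the actual worst-case cost of the policy. It applies to TLRP, whose orders here are $\xi_t^+$.

It also applies to the lifted rules of [3]. Those are affine in $z$ and in variables $v_i\ge g_i(z)$ with $g_i$ convex, and they are implemented at $v_i=g_i(z)$. Nonnegativity of the orders for all large $v$ forces nonnegative coefficients on $v$, so the implemented orders are convex.

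### 4.3 Influence of the Cost Ratio

**Proposition 3** *For every integer $k\ge2$ there is a mean–covariance instance with $h_t=1$, $b_t=\kappa=k^3$, $c_t=0$ and $\Lambda=O(\ln\kappa)$ such that*

$$Z_{ERP}\ge\Omega\big(\kappa^{2/3}/\ln\kappa\big)\,Z_{DRO}.$$

**Proof :** See Appendix F.

By (6), the exponent $2/3$ is therefore best possible for any bound that adds up per-period worst cases, whichever policy it evaluates. This does not rule out better ratios by other methods.

## 5 Conclusions

The period-by-period worst-case criterion can be optimized exactly, with no decision rule. The resulting bound is no larger than that of See and Sim when purchase costs are nonincreasing. In the mean–covariance case it is within $O(\kappa^{2/3}\Lambda^6)$ of the minimax cost, whereas truncated linear policies can lose a power of the horizon.

The guarantee is asymptotic: we have not optimized the constant or the power of $\Lambda$. It is proved only for unrestricted support, which admits negative demand. With a restricted support or directional deviations, Theorems 1 and 2 apply, but we have no ratio. Finally, the SDP is larger than the program of [17], and we report no computational experiments.

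## A Proof of Proposition 1

**Proof :** Let $V(m,M,p)$ be the supremum of $\mathrm Ef$ over distributions on $\mathcal W$ with $\mathrm E\tilde z=m$, $\mathrm E\tilde z\tilde z'\preceq M$ and $\mathrm E\phi^+\le p_\phi$ for all $\phi\in\mathcal L$. This function is concave, and nondecreasing in $(M,p)$.

Near the point $(0,\Sigma,(\pi(\phi))_\phi)$, the point mass at $m$ is admissible, so $V\ge0$ there. At that point $V=v<\infty$. Hence $V$ has a supergradient $(g,Q,\lambda)$ there, and monotonicity gives $Q\succeq0$ and $\lambda\ge0$. Evaluating at the point mass at $z\in\mathcal W$,

$$f(z)\le v+g'z+\mathrm{tr}\big(Q(zz'-\Sigma)\big)+\sum_\phi\lambda_\phi\big(\phi(z)^+-\pi(\phi)\big).$$

The right-hand side is an envelope of value $v$. ∎

## B Proof of Theorem 1

**Proof :** *From a policy to envelopes.* Let $X$ have a finite objective in (6); the policy $X\equiv0$ is one example. Proposition 1 gives envelopes $q_t\ge\rho_t(X_t-D_t)$ whose values are the suprema in (6). If $s\le\min(t,u)$ and $\Pi_sz=\Pi_sw$, then

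$$\underline X_t(z)\le X_t(z)\le X_s(z)+S(s,t)=X_s(w)+S(s,t)\le\overline X_u(w)+S(s,t).$$

So the envelopes are feasible in (4), with the same objective.

*From envelopes to a policy.* Let $(q_t)$ be feasible in (4). The constraints say that $\ell_s\le\overline X_u$ whenever $s\le u$. Taking $t=s$ and $w=z$ in (5) gives $\ell_s\ge\underline X_s$. Thus $\ell_s$ is finite, and $\ell_0=0$.

The function $\ell_s$ depends only on $\Pi_sz$. It is Borel, because $\{\ell_s>a\}$ is a finite union of projections of $\sigma$-compact sets.

Every pair $(t,w)$ allowed in the definition of $\ell_s(z)$ is also allowed in that of $\ell_{s-1}(z)$. Hence $\ell_s\le\ell_{s-1}+S_s$. It follows that $X_t=\max_{s\le t}\ell_s$ is a policy, and that $\underline X_t\le X_t\le\overline X_t$. Therefore $\rho_t(X_t-D_t)\le q_t$, and the objective of $X$ in (6) is at most that of $(q_t)$ in (4).

*Attainment.* The constraint with $s=t=u$ and $z=w$ gives $q_t\ge0$ on $\mathcal W$. For such an envelope,

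$$\mathrm{val}(q)=q(0)+\mathrm{tr}(Q\Sigma)+\sum_\phi\lambda_\phi\big(\pi(\phi)-\phi(0)^+\big)$$

is a sum of nonnegative terms. A bound on the value therefore bounds $Q$, $\lambda$ and $q^0$. It also bounds $g$, since $q\ge0$ on a ball around the origin. The feasible set is closed, so the minimum is attained. This proves (6), and the cost bound follows from (1).

*The SDP.* Fix $(s,t,u)$ with $S(s,t)<\infty$. Let $\zeta$ collect the at most $2N$ free coordinates of $(z,w)$. Let $v$ collect the auxiliary variables that represent $z,w\in\mathcal W$, together with epigraph variables for each $\phi(z)^+$ and $\phi(w)^+$. Since $\lambda\ge0$, the constraint takes the form

$$M(\zeta)+m'\zeta+k'v+m_0\ge0\quad\text{whenever}\quad G\zeta+Hv+g_0\in\mathcal K.$$

Here $\mathcal K$ is a product of second order cones and half-lines, $M\succeq0$, and $(M,m,k,m_0)$ is affine in the coefficients of the envelopes.

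Because the origin is interior to $\mathcal W$, the conic system is strictly feasible at $\zeta=0$. By Lagrangian duality, the constraint holds if and only if some $y\in\mathcal K$ satisfies

$$H'y=k,\qquad\begin{pmatrix}m_0-g_0'y&\tfrac12(m-G'y)'\\ \tfrac12(m-G'y)&M\end{pmatrix}\succeq0.$$

There are $O(T^3)$ triples $(s,t,u)$. ∎

## C Proof of Theorem 2

**Proof :** Only the last inequality remains. Let $X$ be the truncated linear policy given by the solution of (3). Its orders satisfy

$$\xi_s-(\xi_s-S_s)^+\le x_s\le\xi_s^+=\xi_s+(-\xi_s)^+.$$

Consequently,

$$(X_t-D_t)^+\le\Big(y_t+\sum_s(-\xi_s)^+\Big)^+,\qquad (X_t-D_t)^-\le\Big(-y_t+\sum_s(\xi_s-S_s)^+\Big)^+.$$

As in [17], the inequality $\phi^+\le\omega+(-\omega)^++(\phi-\omega)^+$ gives

$$\Big(y+\sum_i\phi_i^+\Big)^+\le\Big(y+\sum_i\omega_i\Big)^++\sum_i\big((-\omega_i)^++(\phi_i-\omega_i)^+\big).$$

Use the $\omega_i$ of the optimal solution. By the choice of $\mathcal L$, every $\mathrm P\in\mathbb F$ satisfies $\mathrm Ex_s\le\pi(\xi_s)$. Likewise, $\mathrm E(X_t-D_t)^\pm$ is at most the corresponding $\eta$-term of (3), which we denote by $\eta_t^\pm$.

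Put $\delta_t=c_t-c_{t+1}\ge0$. For every $\mathrm P\in\mathbb F$,

$$\begin{aligned}\delta_tD_t(0)+\mathrm E\rho_t(X_t-D_t)&=\mathrm E\big(\delta_tX_t+h_t(X_t-D_t)^++b_t(X_t-D_t)^-\big)\\&\le\delta_t\sum_{L<s\le t}\pi(\xi_s)+h_t\eta_t^++b_t\eta_t^-.\end{aligned}$$

Take the supremum over $\mathrm P$ and sum over $t$. Since $\sum_{t\ge s}\delta_t=c_s$, the right-hand sides add up to $Z_{TLRP}$. Now apply (6). ∎

## D Proof of Theorem 3

The first inequality follows from Theorem 1, and the last from $\mathrm P^*\in\mathbb U$. For the middle one, we start from any policy with finite cost under $\mathrm P^*$. Its cost limits the distances between the vectors $A_t$, and we use those limits to build a feasible solution of (4).

A lower triangular change of variables preserves the information structure, so we may take $\Sigma=I$. Then

$$\bar\sigma=\max_t\|A_t\|,\qquad\underline\sigma=\max_t\|(I-\Pi_t)A_t\|.$$

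Scale the costs so that $\hat h_t,\hat b_t\in[1,\kappa]$. Put $\epsilon=\underline\sigma/(\kappa T)$, so that $e^{\Lambda-1}=8N\bar\sigma^2/\epsilon^2$.

### D.1 The distribution

Let $\tilde z_k=\sqrt{V_k}\,G_k$, where all the variables $V_k,G_k$ are independent and $G_k$ is standard normal. The variable $V_k$ takes values in $\{0\}\cup[1,e^{\Lambda-1}]$, with

$$\mathrm P(V_k\ge v)=\frac1{\Lambda v}\qquad(1\le v\le e^{\Lambda-1}).$$

Then $\mathrm EV_k=1/\Lambda+(\Lambda-1)/\Lambda=1$. The law $\mathrm P^*$ of $\tilde z$ is symmetric, has full support and lies in $\mathbb U$. All expectations in this appendix are under $\mathrm P^*$.

**Lemma 1** *Let $\|a\|\le2\bar\sigma$ and $r\ge0$. If $\theta\ge50\Lambda\,\mathrm E(a'\tilde z-r)^++\epsilon$, then $\|a\|^2\le2\theta(\theta+r)$. Also, $\|a\|\le50\Lambda\,\mathrm E(a'\tilde z)^+$.*

**Proof :** Assume $a\ne0$ and put $\varrho=\|a\|+r$. If $2N\varrho^2>e^{\Lambda-1}\|a\|^2$, then $\|a\|^2/\varrho<\epsilon\|a\|/(2\bar\sigma)\le\epsilon$. This case does not occur when $r=0$.

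Otherwise, consider the coordinates with $a_k^2\ge\|a\|^2/(2N)$. They carry at least half of $\|a\|^2$. For each of them, $\varrho^2/a_k^2\in[1,e^{\Lambda-1}]$, so the event $a_k^2V_k\ge\varrho^2$ has probability $a_k^2/(\Lambda\varrho^2)$. These events are independent, and their probabilities sum to at most one. Hence at least one of them occurs with probability at least $\|a\|^2/(4\Lambda\varrho^2)$.

When one occurs, $a'\tilde z$ is, conditionally on $V$, a centered normal variable with standard deviation at least $\varrho\ge r$. Since $\mathrm E(G_1-1)^+>0.08$, we obtain

$$\mathrm E(a'\tilde z-r)^+\ge\frac{\|a\|^2}{50\Lambda\varrho}.$$

This proves the second claim. In both cases $\|a\|^2\le\theta(\|a\|+r)\le\frac12\|a\|^2+\frac12\theta^2+\theta r$, which proves the first. ∎

### D.2 Two matrix lemmas

**Lemma 2** *For every $F\succeq0$ there is $F^*\succeq0$, with $\mathrm{tr}F^*\le C\Lambda^2\,\mathrm{tr}F$, such that $F(\Pi_sz)\le F^*(z)$ and $F((I-\Pi_s)z)\le F^*(z)$ for all $s$ and $z$.*

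**Proof :** The projections $\Pi_s$ cut the coordinates into at most $T$ consecutive groups. Add empty groups until there are $2^{k-1}$, where $k=1+\lceil\log_2T\rceil$. For a dyadic block $B$ of groups, let $P_B$ be the projection onto its coordinates.

Every initial or final segment of groups is a disjoint union of at most $k$ dyadic blocks. By Cauchy–Schwarz, $F^*=k\sum_BP_BFP_B$ has the required property. The blocks of each of the $k$ sizes partition the coordinates, so $\mathrm{tr}F^*=k^2\,\mathrm{tr}F$. ∎

**Lemma 3** *For every $\tau>0$ there are matrices $Q_j^\tau\succeq0$, $0\le j\le T$, with $\mathrm{tr}\,Q_j^\tau\le C\Lambda^2\tau$, such that $\langle A_i-A_j\rangle\preceq Q_i^\tau+Q_j^\tau$ whenever $\|A_i-A_j\|^2\le\tau$.*

**Proof :** Put $d_{jk}=\|A_j-A_k\|/\sqrt\tau$ and $p_{jk}=e^{-d_{jk}}/\sum_le^{-d_{jl}}$. Define

$$Q_j^\tau=2e^2\sum_kp_{jk}\langle A_j-A_k\rangle.$$

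If $d_{ij}\le1$, the triangle inequality gives $p_{ik}\le e^2p_{jk}$ for all $k$. Averaging the inequality

$$\langle A_i-A_j\rangle\preceq2\langle A_i-A_k\rangle+2\langle A_j-A_k\rangle$$

with the weights $p_{ik}$ gives the matrix inequality.

For the trace, put $d_0=2+\ln(T+1)$. We have $p_{jk}\le e^{-d_{jk}}$, because $d_{jj}=0$. The function $d^2e^{-d}$ decreases for $d\ge2$. Hence

$$\sum_kp_{jk}d_{jk}^2\le d_0^2+(T+1)d_0^2e^{-d_0}\le2d_0^2.\qquad∎$$

### D.3 Consequences of a policy's cost

Fix a policy $X$ with $\Gamma=\sum_t\mathrm E\rho_t(X_t-D_t)<\infty$. For $t\ge1$, define

$$\beta_t=100\Lambda\,\mathrm E(D_t-X_t)^++\epsilon,\qquad\alpha_t=100\Lambda\,\mathrm E(X_t-D_t)^++\epsilon,$$

$$\gamma_t=\max(\alpha_t,\beta_t),\qquad e_t=\mathrm E(X_t-D_t).$$

All four are zero for $t=0$. Note that $e_t^-\le\beta_t$ and $e_t^+\le\alpha_t$.

Choose $t$ such that $a=(I-\Pi_t)A_t$ has norm $\underline\sigma$. The variable $a'\tilde z$ is symmetric and independent of $\Pi_t\tilde z$. By Lemma 1,

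$$\Gamma\ge\mathrm E|D_t-X_t|\ge\mathrm E|a'\tilde z|\ge\underline\sigma/(25\Lambda).$$

Therefore

$$\sum_t(\hat b_t\beta_t+\hat h_t\alpha_t)\le100\Lambda\Gamma+2\underline\sigma\le150\Lambda\Gamma.\tag{7}$$

For $s\le t$, define the mean order and the mean unused capacity,

$$\mu(s,t)=\mathrm E(X_t-X_s),\qquad\nu(s,t)=S(s,t)-\mu(s,t),$$

and extend both symmetrically. Each is a distance on $\{0,\dots,T\}$ with values in $[0,\infty]$, and each is additive along the time axis. For an ordered pair $(t,u)$, put

$$p(t,u)=\begin{cases}\mu(t,u)&t\le u\\ \nu(t,u)&t>u,\end{cases}\qquad r(t,u)=p(t,u)+e_t^++e_u^-.$$

The inequalities below are needed only when their right-hand sides are finite.

Feasibility of $X$ gives $X_t-X_u\le\mathrm E(X_t-X_u)+p(t,u)$ on every path. Hence

$$(D_t-X_t)^++(X_u-D_u)^+\ge\big((A_t-A_u)'\tilde z-r(t,u)\big)^+.$$

By Lemma 1, for $t\ne u$,

$$\|A_t-A_u\|^2\le2\theta\big(\theta+r(t,u)\big),\qquad\theta=\max(\beta_t,\alpha_u).\tag{8}$$

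Next, let $s\le t$ with $t\ge1$, and put $a=(I-\Pi_s)A_t$. We have

$$D_t-X_t\ge D_t-X_s-S(s,t),\qquad X_t-D_t\ge X_s-D_t.$$

Condition on $(I-\Pi_s)\tilde z$, which is independent of $\Pi_s\tilde z$. The two right-hand sides have conditional means $a'\tilde z-e_t-\nu(s,t)$ and $-a'\tilde z+e_t-\mu(s,t)$. Jensen's inequality and Lemma 1 give

$$\|a\|^2\le2\beta_t\big(\beta_t+\nu(s,t)+e_t^+\big),\qquad\|a\|^2\le2\alpha_t\big(\alpha_t+\mu(s,t)+e_t^-\big).\tag{9}$$

### D.4 Quadratic majorants

Let $\mathcal D=\{\epsilon,2\epsilon,4\epsilon,\dots,\bar\Delta\}$, where $\bar\Delta$ is the first term that is at least $\bar\sigma^2/\epsilon$. Then $|\mathcal D|=O(\Lambda)$. For $x\ge\epsilon$, let $\Delta(x)$ be the largest element of $\mathcal D$ not exceeding $x$. Either $x<2\Delta(x)$ or $\Delta(x)=\bar\Delta$. For every real $y$,

$$y\le x/3+y^2/\Delta(x).\tag{10}$$

**Lemma 4** *There are $F_t^\circ,G_t^\circ\succeq0$, with traces at most $C\Lambda\beta_t$ and $C\Lambda\alpha_t$ respectively, such that for $s\le t$ and $v=(I-\Pi_s)z$,*

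$$A_t'v\le\tfrac13\big(\beta_t+\nu(s,t)+e_t^+\big)+F_t^\circ(v),\qquad -A_t'v\le\tfrac13\big(\alpha_t+\mu(s,t)+e_t^-\big)+G_t^\circ(v).$$

**Proof :** For $t=0$, take zero matrices. Let $t\ge1$. For each $\Delta\in\mathcal D$, let $s_\Delta\le t$ be the least index with $\|(I-\Pi_{s_\Delta})A_t\|^2\le4\beta_t\Delta$. Put $a_\Delta=(I-\Pi_{s_\Delta})A_t$, or $a_\Delta=0$ if there is no such index. Define

$$F_t^\circ=\sum_\Delta\langle a_\Delta\rangle/\Delta.$$

Its trace is at most $4|\mathcal D|\beta_t$.

Given $s$, let $x=\beta_t+\nu(s,t)+e_t^+$, which we may assume finite, and let $\Delta=\Delta(x)$. Then $\|(I-\Pi_s)A_t\|^2\le4\beta_t\Delta$. This follows from (9) if $x<2\Delta$, and from $\bar\sigma^2\le\epsilon\bar\Delta$ if $\Delta=\bar\Delta$. Thus $s_\Delta\le s$, so $A_t'v=a_\Delta'v$. Now apply (10).

The matrix $G_t^\circ$ is built in the same way from the second inequality in (9). ∎

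The next lemma is the main step. Its parameter $K$ is the number of pieces into which an interval is divided.

**Lemma 5** *Let $K\ge1$. There are $F_t,G_t\succeq0$ with*

$$\mathrm{tr}F_t\le C\Lambda^3(K\beta_t+\gamma_t/K),\qquad\mathrm{tr}\,G_t\le C\Lambda^3(K\alpha_t+\gamma_t/K),$$

*such that for all $t,u$ and $v$,*

$$(A_t-A_u)'v\le\tfrac13\big(r(t,u)+K^2(\beta_t+\alpha_u)\big)+F_t(v)+G_u(v).$$

**Proof :** *Blocks.* For each $\delta\in\{\mu,\nu\}$ and $\Delta\in\mathcal D$, partition $\{0,\dots,T\}$ into consecutive blocks. A block starts at the first unassigned index and contains all later indices at $\delta$-distance less than $\Delta/K$ from that start.

Distinct starts are at least $\Delta/K$ apart. So for each $i$, at most $4K+2\le6K$ blocks meet the interval $\{l:\delta(i,l)\le2\Delta\}$. Call these blocks *near* $i$.

In each block, choose a *center* that minimizes $\gamma$. Let $k(j)$ be the center of the block of $j$; it depends on $\delta$ and $\Delta$. If $j\ne k(j)$, apply (8) to these two indices, in the order for which $p=\delta$. For this pair, $\theta\le\gamma_j$ and $r\le\Delta/K+2\gamma_j$. Hence, for every $j$,

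$$\|A_j-A_{k(j)}\|^2\le2\gamma_j(3\gamma_j+\Delta/K)\le14\gamma_j\Delta/K\qquad\text{if }\gamma_j\le2\Delta/K.\tag{11}$$

*The matrices.* Let $\mathcal E=\{2^n\epsilon:n\ge0\}$. For $\theta\ge\epsilon$, let $\bar\theta\in\mathcal E$ satisfy $\theta\le\bar\theta<2\theta$. Let $\mathcal N(i,\theta,\delta,\Delta)$ be the set of centers $k$ of blocks near $i$ for which $\|A_i-A_k\|^2\le36\theta\Delta$. With the matrices of Lemma 3, define

$$\Phi_{i,\theta}=\frac{2\langle A_i\rangle}{\bar\Delta}+\sum_{\Delta\in\mathcal D}\frac1\Delta\Big(Q_i^{4\bar\theta\Delta}+2\sum_\delta\sum_{k\in\mathcal N(i,\theta,\delta,\Delta)}\langle A_i-A_k\rangle\Big),$$

$$\Psi_j=\frac{2\langle A_j\rangle}{\bar\Delta}+\sum_{\Delta\in\mathcal D}\frac1\Delta\Big(\sum_{\omega\in\mathcal E,\ \omega\le2\gamma_j/K}Q_j^{4\omega\Delta}+2\sum_\delta\mathbf 1_{\{\gamma_j\le2\Delta/K\}}\langle A_j-A_{k(j)}\rangle\Big).$$

We have $\mathrm{tr}\,\Phi_{i,\theta}\le C\Lambda^3K\theta$. The sum over $\omega$ is geometric, so (11) gives $\mathrm{tr}\,\Psi_j\le2\epsilon+C\Lambda^3\gamma_j/K$. Also $\Psi_0=0$.

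Set $F_0=G_0=0$, and for $t\ge1$ set

$$F_t=\Phi_{t,\beta_t}+\Psi_t,\qquad G_t=\Phi_{t,\alpha_t}+\Psi_t.$$

These satisfy the trace bounds.

*The inequality.* We may assume $t\ne u$ and $r(t,u)<\infty$. Put

$$\theta=\max(\beta_t,\alpha_u)\ge\epsilon,\qquad x=r(t,u)+K^2\theta,\qquad\Delta=\Delta(x).$$

Let $(i,j)=(t,u)$ if $\theta=\beta_t$, and $(i,j)=(u,t)$ otherwise. Then $i\ne0$ and $\Phi_{i,\theta}+\Psi_j\preceq F_t+G_u$. By (10), it suffices to show that

$$\langle A_i-A_j\rangle/\Delta\preceq\Phi_{i,\theta}+\Psi_j.\tag{12}$$

If $\Delta=\bar\Delta$, the first terms of the two matrices suffice. Otherwise $x<2\Delta$, and (8) gives $\|A_i-A_j\|^2\le4\theta\Delta$. There are two cases.

Suppose $\gamma_j>K\theta$. Then $\bar\theta\le2\gamma_j/K$, and (12) follows from Lemma 3 with $\tau=4\bar\theta\Delta$.

Suppose $\gamma_j\le K\theta$. Since $K^2\theta<2\Delta$, we have $\gamma_j\le2\Delta/K$. Take $\delta=\mu$ if $t<u$, and $\delta=\nu$ if $t>u$. Then $\delta(i,j)=p(t,u)<2\Delta$, so the block of $j$ is near $i$. By (11), its center $k$ satisfies $\|A_j-A_k\|^2\le14\theta\Delta$. Hence

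$$\|A_i-A_k\|^2\le2(4+14)\theta\Delta=36\theta\Delta,$$

so $k\in\mathcal N(i,\theta,\delta,\Delta)$. Now (12) follows from $\langle A_i-A_j\rangle\preceq2\langle A_i-A_k\rangle+2\langle A_j-A_k\rangle$. ∎

### D.5 Completion of the proof

Using Lemma 2, define

$$f_t(z)=2K^2\beta_t+(F_t+F_t^\circ)^*(z),\qquad g_t(z)=2K^2\alpha_t+(G_t+G_t^\circ)^*(z).$$

Both are nonnegative, and $f_0=g_0=0$.

Take $s\le\min(t,u)$ with $S(s,t)<\infty$, and $z,w$ with $\Pi_sz=\Pi_sw$. Put

$$R=\nu(s,t)+e_t^++\mu(s,u)+e_u^-.$$

By additivity of $\mu$ and $\nu$, we have $R\ge r(t,u)$. Substituting $D_t(0)=\mathrm EX_t-e_t$, and likewise for $u$, gives the identity

$$\begin{aligned}D_t(z)-D_u(w)-S(s,t)={}&e_t^-+e_u^+-R\\&+A_t'(I-\Pi_s)z-A_u'(I-\Pi_s)w+(A_t-A_u)'\Pi_sz.\end{aligned}$$

Bound the first two linear terms by Lemma 4, and the third by Lemma 5 with $v=\Pi_sz=\Pi_sw$. The parts of these bounds involving $\nu$, $\mu$, $e$ and $r$ add up to at most $2R/3$, which is absorbed by $-R$. Also, $e_t^-+(1+K^2)\beta_t/3\le2K^2\beta_t$, and likewise for $\alpha_u$. Lemma 2 then gives

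$$D_t(z)-D_u(w)-S(s,t)\le f_t(z)+g_u(w).$$

Thus the quadratic envelopes $q_t=\hat b_tf_t+\hat h_tg_t$ are feasible in (4). Since $\gamma_t\le\hat b_t\beta_t+\hat h_t\alpha_t$ and $\hat b_t+\hat h_t\le2\kappa$, the trace bounds and (7) yield

$$Z_{ERP}-Z_0\le C\Lambda^5\Big(K^2+\frac\kappa K\Big)\sum_t(\hat b_t\beta_t+\hat h_t\alpha_t)\le C\Lambda^6\Big(K^2+\frac\kappa K\Big)\Gamma.$$

Choose $K=\kappa^{1/3}$ and take the infimum over $X$. By (1), the infimum of $\Gamma$ is $Z_{STOC}(\mathrm P^*)-Z_0$. ∎

## E Proof of Proposition 2

**Proof :** *Upper bound.* Here $Z_0=0$, $\kappa=1$ and $\Lambda=O(\log T)$. By Theorem 3, it suffices to show that $Z_{STOC}(\mathrm P^*)\le2T$. We use Kingman's argument [9].

Take $X_t=\max\{X_{t-1},D_{t-1}+1\}$ and put $O_t=X_t-D_{t-1}-1$. Then $O_1=0$ and $O_{t+1}=(O_t-1-\tilde z_t)^+$. By independence,

$$\mathrm EO_{t+1}^2\le\mathrm EO_t^2-2\,\mathrm EO_t+2.$$

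Summing gives $\sum_{t\le T}\mathrm EO_t\le T$. Since $X_t-D_t=O_t-\tilde z_t$, the expected cost is at most $2T$.

*Lower bound.* Let a policy with convex orders have worst-case expected cost $J$. We may assume $J\le kT/96$, since otherwise the claim holds. By Remark 1, we may test the policy against any zero-mean distribution with covariance at most $I$.

Put $Y_t=X_t-D_t$. The point mass at zero gives $\sum_t|Y_t(0)|\le J$. For $t>T/2$ we have $X_{T/2}(0)\le T+|Y_t(0)|$. Averaging over these $t$,

$$\sum_{s\le T/2}x_s(0)\le T+2J/T\le2T.\tag{13}$$

Let $g_s$ be a subgradient of $x_s$ at zero, let $\mathbf e_s$ be the $s$th unit vector, and put $v_t=\sum_{s\le t}(g_s-\mathbf e_s)$. Convexity gives $(v_t'z)^+\le|Y_t(z)|+|Y_t(0)|$. Under the standard normal distribution, $\mathrm E(v'\tilde z)^+\ge\|v\|/3$. Hence $\sum_t\|v_t\|\le6J$.

By the triangle inequality,

$$\sum_{t<s\le t+k^2}\|g_s\|\ge k-\|v_t\|-\|v_{t+k^2}\|.$$

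Sum this over $1\le t\le T/4$. Only indices $s\le T/2$ occur, each at most $k^2$ times. Therefore

$$\sum_{s\le T/2}\|g_s\|\ge\frac{kT/4-12J}{k^2}\ge\frac T{8k}.\tag{14}$$

Now put $R=72k$. Let $\tilde z$ be normal with covariance $R^2I$ with probability $R^{-2}$, and zero otherwise. Since $x_s(z)\ge(x_s(0)+g_s'z)^+$,

$$\mathrm Ex_s-x_s(0)\ge\mathrm E\big(x_s(0)+g_s'\tilde z\big)^-\ge R^{-2}\big(R\|g_s\|/3-x_s(0)\big)^+.$$

By (13) and (14), $\mathrm EY_t-Y_t(0)\ge T/R^2$ for every $t>T/2$. Summing over these $t$ gives $2J\ge T^2/(2R^2)$, that is, $J\ge k^4/144^2$. ∎

## F Proof of Proposition 3

**Proof :** Put $n=k^2$. We first find orthonormal bases $(a_{ji})_{i\le n}$ of $\mathbb R^n$, for $j=1,\dots,n$, such that the functions $M_j(z)=\max_i|a_{ji}'z|$ satisfy

$$\sum_jM_j(z)^2\le16\ln(8n)\,\|z\|^2\qquad\forall z.\tag{15}$$

Choose the bases independently and uniformly. Fix a unit vector $z$ and a selection $(i_j)_j$ of one vector from each basis. The variables $\sqrt n\,a_{ji_j}'z$ are independent, and their even moments are at most those of a standard normal variable. Hence $\mathrm E\exp(n(a_{ji_j}'z)^2/4)\le\sqrt2$, and

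$$\mathrm P\Big(\sum_j(a_{ji_j}'z)^2>4\ln(8n)\Big)\le\big(\sqrt2/(8n)\big)^n.$$

Take a union bound over the $n^n$ selections and over a $\frac12$-net of the unit sphere with at most $5^n$ points. The failure probability is at most $(5\sqrt2/8)^n<1$. Passing from the net to the sphere costs a factor of four, which gives (15).

*The instance.* Take $N=n$, $\Sigma=I$, $L=0$, $S_t=\infty$ and $T=1+n(n+\kappa)$. All factors are revealed in period 1, and $D_1=z_1$. The remaining periods form $n$ cycles. Cycle $j$ begins with $n$ *early* periods, in the $i$th of which $D_t=jT+a_{ji}'z$. It ends with $\kappa$ *late* periods, in which $D_t=jT+k/2$. We have $\bar\sigma=\underline\sigma=1$, so $\Lambda=O(\ln\kappa)$.

*Lower bound on $Z_{ERP}$.* For the periods of cycle $j$, use the uniform distribution on the $2n$ points $\pm ka_{ji}$. It has mean zero and covariance $I$.

At $z=ka_{ji}$, suppose that $X_t=jT+\xi$ in the $i$th early period. That period costs at least $\kappa(k-\xi)^+$. Since $X_t$ is nondecreasing, the late periods together cost at least $\kappa(\xi-k/2)^+$. The sum of these two terms is at least $\kappa k/2$.

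These points have total probability $1/2$. By (6),

$$Z_{ERP}\ge n\kappa k/4=n^3/4.$$

*Upper bound on $Z_{DRO}$.* Order nothing in period 1, at an expected cost of at most $\kappa$. In cycle $j$, use the target $jT+M_j$ in the early periods and $jT+\max(M_j,k/2)$ in the late ones. Let $X_t$ be the running maximum of the targets.

There is no backlog after period 1. Moreover, $X_t$ exceeds its target by at most $(\|z\|-T)^+\le\|z\|^2/(4T)$, which costs at most $n/4$ in expectation over the horizon. Apart from this excess, cycle $j$ costs at most

$$2nM_j+\kappa(M_j-k/2)^+\le n(1+M_j^2)+nM_j^2/2.$$

By (15), under every distribution in $\mathbb U$ the expected total cost is at most

$$\kappa+n/4+n^2+24n^2\ln(8n).$$

Thus $Z_{ERP}\ge\Omega(n/\ln n)\,Z_{DRO}$, and $n=\kappa^{2/3}$. ∎
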